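# Matching Queues with Rare Abandonments in Quantum Switches: An Order-Optimal Policy and the Instability of Max-Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time quantum switch with unlimited memories. Requests for two-party entanglement queue on the edges of an arbitrary graph. Qubits queue at its nodes, where they abandon with probability at most $\gamma$ per slot. The slack of a node is its qubit generation rate minus the rate at which requests need its qubits. For $\gamma=0$, every non-idling policy serves all requests when all slacks are positive. We ask what remains of this for small $\gamma>0$.

First, we show that a non-idling policy which gives priority to the longest *qubit* queue, and uses no rates, is stable whenever all slacks are at least $C\sqrt\gamma$. Here $C$ depends only on the graph, the smallest request rate, and the second moments of the i.i.d. arrivals. Abandonments may be heterogeneous and correlated. No policy can improve the order $\sqrt\gamma$, even on a single edge.

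Second, we show that Max-Weight on the *request* queues has no such guarantee. We construct one switch with positive slacks that, under Max-Weight, is transient for every sufficiently small $\gamma>0$ and stable at a larger value of $\gamma$. Better memories can therefore destabilize Max-Weight. This switch is very large, and its load is very close to critical.

## 1 Introduction

A quantum switch distributes entanglement among a set of nodes. It continually generates entangled pairs with each node and stores its half of each pair in memory. To serve a request between two nodes, it consumes one stored qubit for each of them. Requests can wait indefinitely, but stored qubits decohere and are lost. The switch is thus a network of three-way matching queues with abandonments. It is also an assemble-to-order system with perishable components.

The standard scheduling rule for this system is Max-Weight, which favors long request queues and needs no knowledge of the rates. It is throughput optimal when qubits last for one slot [19] and when they last forever [6]. Zubeldia, Jhunjhunwala and Maguluri [21] treated the intermediate case of geometric lifetimes. They found the stability region of Max-Weight for a path with two edges, the W-topology, and named larger networks as their main open direction. They also noticed that the longest request queue can grow for some time in a stable system.

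For a general graph, the known throughput optimal policies rely on a Markov decision process of exponential size [1]. One may still hope that a simple rule is nearly optimal when the memories are good. With perfect memories any non-idling rule achieves the whole capacity region, so it is natural to expect the loss of Max-Weight to vanish with the abandonment probability.

We show that this expectation is false, and that it becomes true if priority is decided by the qubit queues instead of the request queues. The limit is singular because a backlog can last much longer than a qubit, however small the abandonment probability is. Qubits that go unused during such a backlog are lost, and these losses can create the next backlog.

### 1.1 Our contribution

All results concern two-party requests, infinite buffers, and no limit on the number of matchings per slot. The slack $\sigma_v$ of node $v$ is its generation rate minus the total request rate on its edges.

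1. **Priority to the longest qubit queue:**
   - (i) On every graph, this policy is stable whenever $\min_v\sigma_v\ge C\sqrt\gamma$, where $\gamma$ is the largest abandonment probability (Theorem 1). The constant depends only on the graph, the smallest request rate, and the second moments of the arrivals. The result allows heterogeneous and correlated abandonments, and it extends to heterogeneous success probabilities.
   - (ii) On a single edge with Bernoulli$(1/2)$ generation, every policy needs a slack of at least $\sqrt\gamma/100$, even if it idles and knows all the rates (Proposition 1).

2. **Priority to the longest request queue:**
   - (i) There is a fixed switch with positive slacks on which Max-Weight is transient for all sufficiently small $\gamma>0$ (Theorem 2). Hence Max-Weight is not asymptotically throughput optimal, even among non-idling policies.
   - (ii) The same switch is stable under Max-Weight at a larger abandonment probability.

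   The example has Bernoulli requests and Bernoulli or deterministic qubit generation. It is very large and nearly critical, so it does not show that the loss is large in practice.

3. **Methodological contribution:**
   - (i) For Theorem 1, we compare the backlog with a linear programming lower bound that no matching can change. A Lyapunov function averaged over the level sets of the qubit queues shows that the gap has negative drift. No nondegeneracy assumption on the linear program is needed.
   - (ii) For Theorem 2, we build a tree in which Max-Weight turns one long queue into a much larger total backlog, spread over many short queues. These short queues then starve the original queue until it is longer than before.

### 1.2 Previous work

The queueing analysis of quantum switches began with models in which requests are always present [18]. Request queues were studied in [6, 19, 21]. Bhambay, Vasantam and Walton [1, 2] characterized the capacity region of general switches and showed that Max-Weight need not be throughput optimal. Their counterexamples use particular decoherence parameters, and leave open whether the loss vanishes as the memories improve. Srikant [17] considered finite memories and at most one swap per node per slot. He gave a polynomial-time policy with a guaranteed fraction of the capacity, based on a linear program that involves the generation rates. In a related matching model with abandonments, throughput maximization is NP-hard [20].

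Matching with the longest queue is a known idea in two-way matching systems [9, 11]. The result closest to Theorem 1 is due to He, Wei and Xu [8], who allow abandonments. Their longest-queue policy is guided by an optimal dual solution and has a square-root loss without a general position assumption. These models have no request queues, so a compatible pair can always be matched. In our model a pair can be matched only while a request waits, and every edge must receive its own prescribed throughput.

Square-root losses in a two-sided queue are studied in [10], and Proposition 1 is a short version for our model. Lower bounds in terms of net inventories come from the assemble-to-order and matching literature [7, 15]. Our transience proof uses growing cycles, as in Rybko and Stolyar [16] and Bramson [3]. Max-Weight can also be unstable in multi-hop networks [4], but here requests are never routed. The starvation step in our cycle builds on the observation in [21] that a short queue can take qubits that a longer one could have used later.

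### 1.3 Notation

We write $|x|$ for the $\ell_1$ norm, $\|x\|$ for the Euclidean norm, and $x^+=\max\{x,0\}$. The notation $e\ni v$ means that edge $e$ is incident to node $v$. A dot denotes a time derivative. Statements about derivatives hold almost everywhere.

## 2 Three-way matching in a general topology

### 2.1 Model

Let $G=(V,E)$ be a finite simple graph without isolated nodes. At the start of slot $t$, there are $N_e(t)$ requests on edge $e$ and $Q_v(t)$ qubits at node $v$. Each slot has three stages.

1. **Arrivals.** Edge $e$ receives $A_e(t)$ requests and node $v$ receives $S_v(t)$ qubits. The vectors $(A(t),S(t))$ are i.i.d. and independent of the past, with mean $(\lambda,\mu)$ and finite second moments.
2. **Matchings.** The policy serves $M_e(t)$ requests on each edge, subject to
$$M_e(t)\le N_e(t)+A_e(t),\qquad \sum_{e\ni v}M_e(t)\le Q_v(t)+S_v(t).$$
3. **Abandonments.** Each qubit left at $v$ abandons with probability $\gamma_v$. Abandonments within a slot may be arbitrarily correlated. Their joint law, given the past, depends only on the current queue lengths.

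For paths with one or two edges, these are the Y- and W-topologies of [21] with success probability one, observed just after the abandonments.

A policy is *non-idling* if it leaves no possible matching undone. Its state space consists of the pairs $(N,Q)$ with $N_eQ_uQ_v=0$ for every edge $e=uv$. We call the resulting Markov chain *stable* if there is a finite set of states whose first visit after time zero has finite expected time from every initial state. For an irreducible chain, this is positive recurrence.

Define the *workload*, *net inventory* and *slack* of node $v$ by
$$W_v=\sum_{e\ni v}N_e,\qquad Z_v=Q_v-W_v,\qquad \sigma_v=\mu_v-\sum_{e\ni v}\lambda_e .$$
Matchings do not change $Z$. Thus, if $D_v(t)$ qubits abandon at $v$, then
$$Z_v(t+1)=Z_v(t)+S_v(t)-\sum_{e\ni v}A_e(t)-D_v(t). \tag{1}$$
In particular, no policy is stable if some slack is negative.

### 2.2 No abandonments

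Without abandonments, the choice among non-idling policies does not affect throughput (compare [6]).

**Lemma 1.** *If $\gamma_v=0$ and $\sigma_v>0$ for all $v$, then under any non-idling policy, almost surely, $N(t)=0$ for all large $t$.*

Indeed, by (1), each $Z_v$ is a random walk with positive drift. Eventually $Q_v\ge Z_v>0$ at every node, and then no request can be left waiting.

### 2.3 The cost of abandonments

With abandonments, some slack is necessary under any policy.

**Proposition 1.** *Consider a single edge whose two nodes have independent Bernoulli$(1/2)$ generation and abandonment probability $\gamma\in(0,1]$. Under every non-anticipating policy,*
$$\limsup_{t\to\infty}\frac1t\sum_{r<t}\mathbb E[M(r)]\le \frac12-\frac{\sqrt\gamma}{100}.$$

The reason is that matchings cannot reduce the difference between the two qubit queues. The proof is in Appendix A.

## 3 Priority to the longest qubit queue

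**Definition 1.** The *Longest Qubit Queue* (LQQ) policy sorts the nodes in decreasing order of $Q_v(t)+S_v(t)$, with a fixed rule for ties, and visits them in that order. At each node it goes through the incident edges in a fixed order and serves as many requests as possible on each.

This policy is non-idling. It takes one sort and one pass over the edges. It uses no rates, and it only needs to know whether each request queue is empty.

**Theorem 1.** *For every graph $G$ and all $\lambda_0,\beta>0$, there is a constant $C=C(G,\lambda_0,\beta)$ with the following property. Suppose that $\lambda_e\ge\lambda_0$ for all $e$, that $\mathbb E[(|A|+|S|)^2]\le\beta$, and that $0<\gamma_v\le\gamma\le1$ for all $v$. If*
$$\sigma_v\ge C\sqrt\gamma\qquad\text{for all }v\in V,$$
*then the switch is stable under LQQ.*

For fixed arrival laws with positive slacks, LQQ is therefore stable once abandonments are rare enough. By Proposition 1, the order $\sqrt\gamma$ cannot be improved in general.

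*Proof sketch.* There are three steps. The details are in Appendix B.

1. **A lower bound on the backlog.** A linear program gives a function $\Gamma(Z)\le2|N|$. It depends only on the net inventories, so matchings do not affect it.
2. **Closing the gap.** Fix a level and call a node high if its qubit queue exceeds that level. Under LQQ, every other node serves its edges to high nodes first. Either this reduces the backlog at a constant rate, or the set of high nodes yields a dual solution showing that $2|N|-\Gamma(Z)$ is bounded.
3. **Drift of the lower bound.** We smooth $\Gamma$ at scale $L$. When $\Gamma$ is large, the slack contributes a drift of at most $-\min_v\sigma_v$. Arrival noise contributes $O(1/L)$ and, while the gap is bounded, abandonments contribute $O(\gamma L)$. We take $L=\gamma^{-1/2}$. $\square$

*Remark.* Suppose that an attempt on edge $e$ succeeds independently with probability $p_e>0$. As in [21], a failure destroys the two qubits, and the attempt may be repeated in the same slot. Replace each request by the geometric number of attempts it will need. LQQ acts identically on the two systems. Hence Theorem 1 holds with $\sigma_v=\mu_v-\sum_{e\ni v}\lambda_e/p_e$, and with $C$ depending also on the $p_e$.

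## 4 Priority to the longest request queue

The *Max-Weight* policy chooses a feasible $M(t)$ that maximizes
$$\sum_e\big(N_e(t)+A_e(t)\big)M_e(t),$$
with any fixed, possibly randomized, rule for ties. It is non-idling, and on the W-topology it is the policy of [21].

**Theorem 2.** *There are numbers $0<\gamma_0<\gamma_1<1$ and a switch on a simple graph with the following properties. All slacks are positive, all arrival processes are independent, requests are Bernoulli, and qubit generation is Bernoulli or deterministic. If every node has abandonment probability $\gamma$, then under Max-Weight:*

- *(i) For $\gamma=0$, the request queues are eventually empty forever, almost surely.*
- *(ii) For every $\gamma\in(0,\gamma_0]$, every state is transient.*
- *(iii) For $\gamma=\gamma_1$, the switch is stable.*

*The graph and the arrival laws do not depend on $\gamma$.*

Combining the two theorems gives the following.

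**Corollary 1.** *There is a switch on which, for every sufficiently small $\gamma>0$, LQQ is stable and Max-Weight is transient.*

### 4.1 The switch

We use the following constants, which have not been optimized:
$$\Lambda=10^{14},\qquad T=10^{30},\qquad \varepsilon=10^{-70},\qquad L=\varepsilon^{-2},$$
$$m=1000\,T\Lambda L,\qquad k=100\cdot2^m,\qquad K=kL.$$
We take $\gamma_0=\varepsilon$ and $\gamma_1=10^{-22}$. In this construction, all rates are per *time unit* of $1/\varepsilon$ slots.

**The edge $f$.** Two nodes $u$ and $v$ are joined by an edge $f$ with request rate $\lambda_f=10^{-9}/T$. Each of them generates a qubit with probability $\varepsilon\mu$ per slot, where $\mu=\Lambda+\lambda_f+10$.

**The tree.** Node $u$ is the root of a tree whose internal nodes have depths $0,1,2,3$. We regard $f$ as the parent edge of $u$. The edges from an internal node to its children are divided into numbered *groups*, as in the table below. The edges of group $0$ end in leaves, and all other groups end in internal nodes. Internal nodes of depth 1 and 2 generate one qubit in every slot. Internal nodes of depth 3, and all leaves, generate $L$ qubits in every slot.

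**Scales.** Every internal node $w$ and tree edge $e$ has a *scale*, denoted $\ell_w$ or $\ell_e$. The root has scale $1/k$. An edge in a group of size $r$ at $w$ has scale $\ell_w/r$, and a non-root node has the scale of its parent edge. We write $z$ for internal nodes of depth 3. Those below any one group $j\ge1$ of the root have total scale $m/k$, so $\sum_z\ell_z=m$.

**Return edges.** Every $z$ is joined to both $u$ and $v$ by *return edges*, with
$$\lambda_{zu}=\Big(\frac14-10^{-19}\Big)\frac{\ell_z}{m},\qquad \lambda_{zv}=\frac{\Lambda\ell_z}{m}=\frac{\ell_z}{1000\,TL}.$$

**Request rates in the tree.** Edges in the same group have equal rates. Let $\rho_{w,i}$ be the generation rate of $w$ minus the total request rate of its parent edge and its groups $0,\dots,i$. The rates are determined by the following table.

| Depth of $w$ | Groups | Size of group $i$ | $\rho_{w,i}$ | Slack $\sigma_w$ |
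|---|---|---|---|---|
| 0 | $0,\dots,k$ | $K^{i+1}$ | $\frac12-\frac{i}{4k}$ | $10^{-19}$ |
| 1 | $0,\dots,m$ | $K^{i+1}$ | $2^{m-i}\ell_w$ | $\ell_w$ |
| 2 | $0,1$ | $K^{ik+1}$ | $2^{-i}\ell_w/1000$ | $\ell_w/2000$ |
| 3 | $0$ | $L$ | $\ell_w/(1000T)+\lambda_{wu}+\lambda_{wv}$ | $\ell_w/(1000T)$ |

Every request probability $\varepsilon\lambda_e$ lies in $(0,1)$. The leaves have positive slack, and $\sigma_v=10$.

### 4.2 A growing cycle

We study fluid limits $n(t)=\lim N(\lfloor tX/\varepsilon\rfloor)/X$ as $X\to\infty$, which are defined precisely in Appendix C.1. For a fluid state $n$, we use the following notation.

- $x_e=n_e/\ell_e$ is the normalized length of a tree edge.
- $W_w$ is the workload of $w$, and $I_w$ is the length of its parent edge.
- $P_{w,i}$ is the total length of groups $0,\dots,i$ at $w$.
- $g_u$ and $g_v$ are the total lengths of the return edges at $u$ and at $v$.

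Put $\theta=10^{-50}$ and $H=1000\,T\Lambda$.

**Definition 2.** The set $\mathcal S$ consists of the fluid states with $n_f=1$ such that:

- (a) $P_{u,k}\le\theta\ell_u$, and $W_w\le\theta\ell_w$ for every other internal node $w$;
- (b) $|x_e-x_{e'}|\le\theta$ for edges in the same group;
- (c) $n_e\le H\lambda_e$ for every return edge, and $g_v\le1$.

**Proposition 2.** *Let $0<\gamma\le\varepsilon$. For every fluid limit with $n(0)\in\mathcal S$, there is a time $\tau<H$ such that $n$ does not vanish on $[0,\tau]$, $n_f(\tau)\ge400$, and $n(\tau)/n_f(\tau)$ satisfies (a)–(c) with strict inequalities.*

*Proof sketch.* The cycle has four phases. The details are in Appendix C.

1. **Release.** Node $v$ stores qubits, so $f$ takes the qubits of $u$ and empties quickly. An equal backlog appears on the other edges of $u$.
2. **Amplification.** A later group has many more edges, and hence shorter queues. Max-Weight therefore serves the groups in order, and the backlog passes through each in turn. While an edge is unserved, its child loses qubits and gains workload. Each node of depth 1 passes a constant fraction of its workload to each of $m$ groups.
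3. **Return.** This workload reaches depth 3 and keeps the return edges unserved, so $u$ and $v$ acquire large workloads.
4. **Starvation.** After the tree clears, the return edges take the qubits of $u$ and $v$ as soon as they are generated. Edge $f$ is then served essentially only when both nodes generate in the same slot. It grows, although it soon becomes the longest queue. $\square$

Appendix D derives Theorem 2(ii) by repeating this cycle, and also proves part (iii).

*Remark.* The release phase is where good memories do harm. At $\gamma=\gamma_1$, qubits live long enough for $f$ to keep up with its own arrivals. They do not live long enough for $f$ to use more than the slack of $u$, so the amplification never starts.

## 5 Conclusions and future work

When abandonments are rare, the qubit queues carry enough information to schedule a two-party switch almost optimally. Giving priority to the longest one costs $O(\sqrt\gamma)$ in slack on every graph, and this order is optimal in general. Max-Weight on the request queues can have a loss that does not vanish, and its stability is not monotone in the quality of the memories.

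Several questions remain open.

- (i) Can the constant in Theorem 1 be made polynomial in the size of the graph and independent of the smallest request rate?
- (ii) How large can the limiting loss of Max-Weight be? Does it also occur when all arrivals are Poisson in continuous time?
- (iii) Is there an analogue of LQQ for requests involving three or more nodes?

## Appendix A: Proof of Proposition 1

Let $Y=Q_1-Q_2$, let $D=D_1+D_2$, and put $a_t=\mathbb P(|Y(t)|\le\gamma^{-1/2})$. At least $|Y+S_1-S_2|$ qubits remain after the matchings. By Jensen's inequality,
$$\mathbb E[D(t)]\ge\gamma\,\mathbb E|Y(t)|\ge(1-a_t)\sqrt\gamma.$$

The function $h(y)=\sqrt{y^2+1/\gamma}$ is convex and 1-Lipschitz, and $h''(y)\ge\sqrt\gamma/12$ for $|y|\le2\gamma^{-1/2}$. Arrivals change $Y$ by $\pm1$ with probability $1/4$ each, and matchings do not change it. Therefore
$$\mathbb E\,h(Y(t+1))-\mathbb E\,h(Y(t))\ge\frac{a_t\sqrt\gamma}{48}-\mathbb E[D(t)]\ge\frac{\sqrt\gamma}{48}-\frac{49}{48}\,\mathbb E[D(t)].$$
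Since $\mathbb E|Q(t)|\le|Q(0)|+1/\gamma$, the sequence $\mathbb E\,h(Y(t))$ is bounded. Summing over $t$ shows that qubits abandon at a long-run rate of at least $\sqrt\gamma/49$. They arrive at rate one and each matching uses two, which gives the claim. $\square$

## Appendix B: Proof of Theorem 1

We use the state-dependent Foster–Lyapunov criterion [12] in the following form. Let $\Phi\ge0$ be a function of the state with finite expectation after one step. Suppose that there are $a>0$ and integers $t(x)\ge1$ such that, from every state $x$ outside a finite set, the expected change of $\Phi$ over $t(x)$ slots is at most $-a\,t(x)$. Then the chain is stable.

Let $\nu=|V|$. The symbol $C_0$ denotes constants that depend only on $(G,\lambda_0,\beta)$ and may change from line to line. We consider one slot, and all expectations are conditional on the state at its start. A prime marks a value after the matchings, and a double prime marks a value after the abandonments.

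Let $\xi=|A|+|S|$. No matching is possible before the arrivals, so every matching uses a new item. Hence $|M|\le\xi$.

### B.1 A lower bound on the backlog

One of the $\nu+1$ intervals $\big(\lambda_0(4\nu)^{-j-1},\lambda_0(4\nu)^{-j}\big)$, $0\le j\le\nu$, contains no slack. Let $c$ be its right endpoint, so that $\lambda_0(4\nu)^{-\nu}\le c\le\lambda_0$. Call $v$ *loose* if $\sigma_v\ge c$. Every other node has $\sigma_v\le c/(4\nu)$. Define
$$\mathcal Y=\{y\in\mathbb R_+^V:\ y_u+y_v\le2\text{ for all }uv\in E,\ \ y_v=0\text{ for all loose }v\}.$$
The vertices of the fractional stable set polytope have coordinates in $\{0,\frac12,1\}$ [13]. The set $\mathcal Y$ is twice a face of that polytope, so its vertices lie in $\{0,1,2\}^V$.

For $y\in\mathcal Y$, we have
$$2|N|+y\cdot Z=\sum_{uv\in E}(2-y_u-y_v)N_{uv}+y\cdot Q\ \ge\ y\cdot Q. \tag{2}$$
Put
$$\Gamma(Z)=\max_{y\in\mathcal Y}(-y\cdot Z),\qquad \Delta=2|N|-\Gamma(Z).$$
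Then $\Gamma\ge0$, and $\Delta\ge0$ is the minimum over $\mathcal Y$ of the left side of (2). Removing qubits cannot decrease $\Gamma$ or increase $\Delta$.

### B.2 Drift of the gap

**Lemma 2.** *There are an integer $K\le C_0$ and a function $F$ of $N$ and $(\min\{Q_v,K^2+1\})_{v\in V}$ such that $\big|F-2|N|\big|\le C_0$ and*
$$\mathbb E[F'-F]\le-3c/4\qquad\text{whenever }\Delta>3\nu K^2.$$

*Proof.* Until $K$ is chosen at the end, the constants do not depend on it. Let $\varphi(b)=\int_0^b\min\{r/K,1\}\,dr$, so that $0\le b-\varphi(b)\le K/2$.

Fix a level $h\in\{1,\dots,K^2\}$ and let $U=\{v:Q_v>h\}$. For $v\notin U$, let $B_v$ be the number of requests on edges from $v$ to $U$. No request waits on an edge inside $U$, so $\sum_{u\in U}W_u=\sum_{v\notin U}B_v$. Define
$$
\begin{aligned}
F_h&=2|N|-\sum_v\min\{Q_v,h\}-\sum_{v\notin U}\big(B_v-\varphi(B_v)\big)\\
&=\sum_{v\notin U}\big(-Z_v+\varphi(B_v)\big)-h|U|,
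\end{aligned}\tag{3}
$$
and let $F$ be the average of $F_h$ over the $K^2$ levels.

Call $h$ *safe* if $|Q_v-h|>\xi$ for all $v$. In that case $U$ is unchanged by the arrivals and matchings. LQQ visits the nodes of $U$ first, and they do not run out of qubits. If $A_v^U$ counts the new requests on edges from $v$ to $U$, then
$$B_v'=(B_v+A_v^U-Q_v-S_v)^+\le(B_v+A_v^U-S_v)^+.$$
The second line of (3) gives $F_h'-F_h\le Y_h$, where
$$Y_h=\sum_{v\notin U}\Big[\sum_{e\ni v}A_e-S_v+\varphi\big((B_v+A_v^U-S_v)^+\big)-\varphi(B_v)\Big].$$
At most $\nu(2\xi+1)$ levels are unsafe. For those, the first line of (3) gives $|F_h'-F_h|+|Y_h|\le C_0(\xi+K)$. Hence
$$\mathbb E[F'-F]\le\frac1{K^2}\sum_h\mathbb E[Y_h]+\frac{C_0}{K}. \tag{4}$$

Let $\bar\lambda_v$ be the total request rate on edges from $v$ to $V\setminus U$. The map $b\mapsto\varphi(b^+)$ has a $(1/K)$-Lipschitz derivative, and $\mathbb E[S_v-A_v^U]=\sigma_v+\bar\lambda_v$. Therefore
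$$\mathbb E[Y_h]\le-\sum_{v\notin U}\Big[\sigma_v+\min\Big\{\frac{B_v}K,1\Big\}(\sigma_v+\bar\lambda_v)\Big]+\frac{C_0}K. \tag{5}$$

Suppose that the sum in (5) is less than $c$. Then every loose node is in $U$, and every $v\notin U$ with a neighbor outside $U$ has $B_v<K$. Define
$$y_v=\begin{cases}0,&v\in U,\\ 2,&v\notin U\text{ and all neighbors of }v\text{ are in }U,\\ 1,&\text{otherwise.}\end{cases}$$
This vector lies in $\mathcal Y$. The only edges that contribute to (2) join $U$ to a node with $y_v=1$. Thus $\Delta\le\nu K+2\nu h\le3\nu K^2$.

If $\Delta>3\nu K^2$, the sum in (5) is therefore at least $c$ for every level. Then (4) gives $\mathbb E[F'-F]\le-c+C_0/K$. Choose $K$ so that the last term is at most $c/4$. $\square$

Define $R=F-\Gamma(Z)+C_0$, with the constant chosen so that $R\ge\Delta$. Note that also $R\le\Delta+C_0$.

**Lemma 3.** $\ \mathbb E[(R'')^2-R^2]\le-\frac c2\Delta+C_0+C_0\gamma\Delta.$

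*Proof.* If $y$ attains $\Gamma(Z)$, then
$$\mathbb E[\Gamma(Z')-\Gamma(Z)]\ge-y\cdot\sigma\ge-c/2,$$
because $y$ vanishes on loose nodes. By Lemma 2, $\mathbb E[R'-R]\le-c/4$ when $\Delta>3\nu K^2$. Moreover, $|R'-R|\le C_0(\xi+1)$ in every state. Expanding the square gives
$$\mathbb E[(R')^2-R^2]\le-\frac c2\Delta+C_0$$
in every state.

Abandonments cannot decrease $\Gamma$. They change $F$ by at most $C_0$, and only if one of the first $K^2+1$ qubits at some node abandons. This has probability at most $C_0\gamma$, whatever the correlations are. Since $R''\ge0$,
$$\mathbb E[(R'')^2-(R')^2]\le C_0\gamma\,\mathbb E[R'+1]\le C_0\gamma(\Delta+1).\qquad\square$$

### B.3 Drift of the lower bound

Let $L=\gamma^{-1/2}$ and define
$$\Gamma_L(Z)=\max_{y\in\mathcal Y}\Big(-y\cdot Z-\frac L2\|y\|^2\Big)\ge0.$$
The maximizer $y^*$ is the projection of $-Z/L$ onto $\mathcal Y$. The gradient of $\Gamma_L$ is $-y^*$, and it is $(1/L)$-Lipschitz [14].

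**Lemma 4.** *With $\sigma_{\min}=\min_v\sigma_v$,*
$$\mathbb E[\Gamma_L(Z'')-\Gamma_L(Z)]\le-\sigma_{\min}\mathbf 1\{\Gamma(Z)>4\nu L\}+C_0\sqrt\gamma+C_0\gamma\Delta.$$

*Proof.* By first-order optimality, $y^*$ maximizes the linear function $y\mapsto-y\cdot(Z+Ly^*)$ on $\mathcal Y$. So $y^*$ is a convex combination of vertices $\hat y$ that also maximize this function. Since $0\le y\cdot y^*\le4\nu$ on $\mathcal Y$, each such vertex satisfies
$$-\hat y\cdot Z\ge\Gamma(Z)-4\nu L.$$
By (2), it also satisfies $\hat y\cdot Q\le\Delta+4\nu L$. The vertices are integral, so
$$\Gamma(Z)>4\nu L\ \Longrightarrow\ |y^*|\ge1,\qquad\qquad Q_v>\Delta+4\nu L\ \Longrightarrow\ y_v^*=0. \tag{6}$$
These implications hold for real $Q\ge0$ as well.

The arrivals and matchings change $\Gamma_L$ in expectation by at most $-y^*\cdot\sigma+C_0/L$. With the first implication in (6), this gives the negative term of the lemma.

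For the abandonments, let $J=\lceil\Delta'+4\nu L\rceil$. Decrease the coordinates of $Q'$ to those of $Q''$ continuously, one at a time. The gap stays at most $\Delta'$. By (6), $\Gamma_L$ does not change while the moving coordinate exceeds $J$, and otherwise it increases at rate at most 2. Hence
$$\Gamma_L(Z'')-\Gamma_L(Z')\le2\sum_v\big(\min\{Q_v',J\}-\min\{Q_v'',J\}\big).$$
Each summand is at most the number of abandonments among the first $J$ qubits at $v$. The expected increase is thus at most $2\nu\gamma\,\mathbb E[J]\le C_0\gamma(\Delta+L)$. $\square$

### B.4 Completing the proof

Let $\gamma_{\min}=\min_v\gamma_v>0$, and note that $\mathbb E[|Q''|-|Q|]\le|\mu|-\gamma_{\min}|Q|$. Define
$$\Phi=\Gamma_L(Z)+\sqrt\gamma\,R^2+\sqrt\gamma\,\frac{|Q|}{|\mu|}.$$
By Lemmas 3 and 4, there is a constant $C_1=C_1(G,\lambda_0,\beta)$ such that
$$\mathbb E[\Phi''-\Phi]\le-\sigma_{\min}\mathbf 1\{\Gamma>4\nu L\}+\sqrt\gamma\Big[C_1-\Big(\frac c2-C_1\sqrt\gamma\Big)\Delta-\frac{\gamma_{\min}|Q|}{|\mu|}\Big].$$
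The hypotheses give $C\sqrt\gamma\le\sigma_{\min}\le\sqrt\beta$. We can therefore choose $C\ge C_1+1$, depending only on $(G,\lambda_0,\beta)$, so large that $C_1\sqrt\gamma\le c/4$.

The drift is then at most $-\sqrt\gamma$ unless
$$\Gamma\le4\nu L,\qquad \Delta\le\frac{4(C_1+1)}c,\qquad |Q|\le\frac{(C_1+1)|\mu|}{\gamma_{\min}}.$$
Since $2|N|=\Gamma+\Delta$, only finitely many states satisfy all three conditions. The chain is stable. $\square$

## Appendix C: Proof of Proposition 2

From now on we use the switch and the notation of Section 4.

### C.1 Fluid limits

Fix $\gamma\in(0,1/2]$ and a horizon $H'$. Call a sample path *typical at scale $X$* if the following hold during its first $H'X/\varepsilon$ slots.

- No qubit is stored for more than $\sqrt X$ of these slots.
- For each sequence of indicators listed below, all partial sums are within $X^{3/4}$ of the corresponding sums of conditional probabilities given the past.

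The indicators are $A_e$, $S_w$, $S_uS_v$, and $S_w\mathbf 1\{Q_{w'}>0\}$, for $e\in E$ and $w,w'\in\{u,v\}$. For $w\in\{u,v\}$, we also include the indicator that the oldest qubit left at $w$ after the matchings abandons.

Suppose that $|Q(0)|\le X$. By a union bound and the Azuma–Hoeffding inequality, there is $a=a(\gamma,H')>0$ such that, for large $X$,
$$\mathbb P(\text{the path is not typical})\le e^{-a\sqrt X}. \tag{7}$$

The arrivals are bounded, and hence so is the number of matchings per slot. Consider typical paths with $X\to\infty$, $|N(0)|=O(X)$ and $|Q(0)|\le X$. By the Arzelà–Ascoli theorem, there is a subsequence along which $N(\lfloor tX/\varepsilon\rfloor)/X$, and all the similarly rescaled counters used below, converge uniformly on $[0,H']$ to Lipschitz functions. We call any such limit a *fluid limit*.

After the first $\sqrt X$ slots, a typical path stores only $O(\sqrt X)$ qubits. Thus the limiting service rates $s_e\ge0$ satisfy
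$$\dot n_e=\lambda_e-s_e,\qquad \sum_{e\ni w}s_e\le\mu_w,\qquad \dot W_w\ge-\sigma_w. \tag{8}$$

**Lemma 5.** *Let $e$ be a tree edge from $w$ to its child $c$, and let $E'$ be a set of other edges at $w$. Suppose that*
$$n_e>\max_{e'\in E'}n_{e'}+\max_{e''\ni c,\ e''\ne e}n_{e''},$$
*where empty maxima are zero. Then the edges at $w$ outside $E'$ are served at total rate $\mu_w$, and those in $E'$ are not served.*

*Proof.* By construction, $S_c\ge S_w$ in every slot. Consider a slot near the given fluid time, with $X$ large. Suppose that the edges at $w$ outside $E'$ use fewer than $S_w$ qubits. Then $w$ has a qubit that is unused or used by $E'$. Since $M_e<S_c$, node $c$ has a qubit that is unused or used by another edge. Reassigning these two qubits to $e$ strictly increases the weight, which contradicts Max-Weight.

So these edges use at least $S_w$ qubits in each such slot. Now apply (8). $\square$

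**Lemma 6.** *Let $r_v$ be the total service rate of the return edges at $v$.*

- *(i) We always have $s_f\le3\varepsilon\mu^2/\gamma$.*
- *(ii) If $n_f$ exceeds the length of the longest other edge at $u$ plus that of the longest other edge at $v$, then*
$$\mu-r_v\le2s_f+\frac\gamma\varepsilon\min\Big\{1,\frac{2s_f}\mu\Big\}.$$

*Proof.* For $w\in\{u,v\}$, let $a_w$ be the limiting local fraction of slots that start with a qubit at $w$. Let $b_w$ be the corresponding fraction after the matchings. The oldest qubit at $w$ abandons at rate $\gamma b_w/\varepsilon$. This rate is at most $\mu$, and it bounds the rate at which abandonments empty $w$. Hence
$$(1-\gamma)b_w\le a_w\le b_w\le\varepsilon\mu/\gamma.$$

(i) Either the two qubits of a matching on $f$ were generated in the same slot, or one was generated while the other was stored. Thus $s_f\le\varepsilon\mu^2+\mu(a_u+a_v)\le3\varepsilon\mu^2/\gamma$.

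(ii) Max-Weight serves $f$ whenever both of its ends have a qubit, so $s_f\ge\mu a_v$. Between two arrivals to an empty $v$, that node must be emptied by a matching or an abandonment. Therefore
$$\mu(1-a_v)\le s_f+r_v+\gamma b_v/\varepsilon.$$
Combine these two inequalities with $b_v\le\min\{1,2a_v\}$. $\square$

### C.2 Local dynamics

Now let $\gamma\le\varepsilon$, $H'=H$ and $n(0)\in\mathcal S$. We work on an initial time interval on which
$$x_e\le3\quad\text{for every tree edge outside group 0 of the root.} \tag{9}$$
Appendix C.3 shows that, on any such interval, these values are at most $1.3$ up to time $\tau$. By continuity, (9) then holds on all of $[0,\tau]$.

By Definition 2(c), a return edge $e$ at $z$ satisfies
$$n_e\le2H\lambda_e\le2\Lambda\ell_z/L<\theta\ell_z/4\qquad\text{on }[0,H]. \tag{10}$$

Call $w\in\{u,v\}$ *drained* if some return edge $zw$ is longer than every leaf edge at $z$. We also call $u$ drained if $P_{u,k}>\theta\ell_u$.

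**Lemma 7.** *While (9) holds, we have the following.*

- *(i) At an internal node $w$ of depth at most 2, $\dot I_w+\dot P_{w,i}\ge-\rho_{w,i}$. If $P_{w,i}>\theta\ell_w$, then equality holds and the groups after $i$ are not served.*
- *(ii) Edges in the same group satisfy $|x_e-x_{e'}|\le\theta$.*
- *(iii) At an internal node $w\ne u$, if $W_w>I_w+\theta\ell_w$, then $\dot W_w=-\sigma_w$.*
- *(iv) A return edge at $z$ that is shorter than some leaf edge at $z$ is not served.*
- *(v) If $v$ is drained, then $\dot W_v\le-9$. If both $u$ and $v$ are drained, then $\dot n_f\ge\lambda_f/2$.*

*Proof.* (i) The inequality follows from (8). If $P_{w,i}>\theta\ell_w$, then some edge $e$ in groups $0,\dots,i$ has $x_e>\theta/(i+1)$. Let $E'$ consist of the later groups and, if $w=u$, the return edges. By (9), (10) and the group sizes, every edge of $E'$ has length at most $3\ell_e/K$.

At depths 0 and 1, the other edges at the child of $e$ obey the same bound, and $6/K<\theta/(k+1)$. At depth 2, we have $x_e>\theta/2$, and the other edges at the child are shorter than $\theta\ell_e/4$. In both cases Lemma 5 applies.

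(ii) For any tree edge $e$, the other edges at its child are shorter than $\theta\ell_e/4$. If $x_e-x_{e'}>\theta/2$, then Lemma 5 with $E'=\{e'\}$ gives $s_{e'}=0$. The two edges have equal request rates, so the difference cannot increase. It is at most $\theta$ initially.

(iii) At depths 1 and 2, this is (i) for the last group. At depth 3, (10) shows that some leaf edge has positive length. Apply Lemma 5 to it with $E'=\emptyset$.

(iv) Apply Lemma 5 to the leaf edge, with $E'$ consisting of the return edge.

(v) We first show that, except at rate at most $3\varepsilon$, the qubits of a drained node $w$ are matched in the slot in which they are generated.

Suppose that $zw$ is longer than every leaf edge at $z$. If $w$ keeps a qubit after the matchings, then $z$ has no unused qubit and uses none on a leaf edge. The three other edges at $z$ are therefore served at least $L$ times in that slot. Their other ends generate at most three qubits per slot in total. Such slots thus occur at rate at most $3/(L\varepsilon)=3\varepsilon$, and $w$ generates at most one qubit in each.

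Suppose instead that $w=u$ and $P_{u,k}>\theta\ell_u$. As in (i), some tree edge at $u$ is longer than every other edge at its child. So $u$ uses at least one qubit in every slot in which it has one. It generates at most one qubit per slot, and none in most slots. Its stock of $o(X)$ qubits is therefore gone after $o(X)$ slots, and each later qubit is matched at once.

It follows that $\dot W_v\le-10+3\varepsilon$ when $v$ is drained. When both nodes are drained, a matching on $f$ uses either two qubits generated in the current slot or one of the exceptional qubits. Hence $s_f\le\varepsilon\mu^2+6\varepsilon\le\lambda_f/2$. $\square$

We will use the following consequence of (ii) and (iii). If $w\ne u$ is internal and $I_w\le\alpha\ell_w$ on $[t_0,t]$, then
$$\frac{W_w(t)}{\ell_w}\le\max\Big\{\alpha+\theta,\ \frac{W_w(t_0)-\sigma_w(t-t_0)}{\ell_w}\Big\},\qquad x_e(t)\le\frac{W_w(t)}{\ell_w}+\theta \tag{11}$$
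for every edge $e$ from $w$ to a child.

### C.3 One cycle

Put $\delta=10^{-5}$, $T_1=1500T$ and $T_2=2000T$. Abbreviate $P_j=P_{u,j}$.

**Step 1: the edge $f$ empties.** On $[0,H]$, each edge in group 0 of the root has length at most $(1+\mu H)/K$. Together with (9) and (10), this shows that Lemma 6(ii) applies whenever $n_f>\theta$. Since $\gamma\le\varepsilon$, it gives $2s_f\ge\mu-r_v-1$.

Also, $\int_0^tr_v\le1+\Lambda t$. If $n_f>\theta$ throughout $[0,1/2]$, then $\int_0^{1/2}s_f\ge7/4$. This exceeds the available amount $1+\lambda_f/2$. Thus $n_f$ reaches $\theta$ by time $1/2$, and
$$n_f(t)\le\theta+\lambda_fT_2=\theta+2\cdot10^{-6}\qquad\text{on }[1/2,T_2]. \tag{12}$$

**Step 2: the groups of the root empty in order.** For $0\le j\le k$, let
$$\tau_j=\inf\{t\ge1/2:\ P_j(t)\le\theta\ell_u\}.$$
By Lemma 7(i), $P_0(t)\ge1-t/2-n_f(t)>\theta$ on $[1/2,3/2]$. Moreover, $n_f+P_j$ decreases at rate at least $1/4$ whenever $P_j>\theta\ell_u$, so it is at most $1.1$ on $[0,T_2]$. It follows that
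$$3/2\le\tau_0\le\tau_1\le\dots\le\tau_k<5.$$

An edge $e$ in group $j\ge1$ has request rate $\ell_e/4$, and it is not served on $[1/2,\tau_{j-1}]$. Hence
$$x_e(\tau_{j-1})\ge1/4,\qquad x_e\le2\theta+5/4\ \text{ on }[0,5]. \tag{13}$$

Whenever $P_j\le\theta\ell_u$, we have $x_e\le2\theta$. By (12), any excursion of $P_j$ above this level within $[\tau_j,T_2]$ starts with $n_f+P_j\le2\theta+2\cdot10^{-6}$. It therefore lasts at most four times this amount. Thus
$$x_e\le\delta/2\ \text{ on }[\tau_j,T_2],\qquad P_k\le\delta\ \text{ on }[5,T_2]. \tag{14}$$

**Step 3: upper bounds in the tree.** Apply (11) at depths 1, 2 and 3 in turn, starting from (13) and (14). On $[0,T_2]$, all normalized workloads at these depths, and all normalized lengths in (9), are at most $1.3$.

The ratios $\sigma_w/\ell_w$ at these depths are $1$, $1/2000$ and $1/(1000T)$. A second application of (11) shows that, up to time $T_2$, an edge from $w$ to a child has
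$$x_e\le\delta\quad\text{from time }\begin{cases}7,&\text{if }w\text{ has depth }1,\\ 3000,&\text{if }w\text{ has depth }2,\\ T_1,&\text{if }w\text{ has depth }3.\end{cases} \tag{15}$$

**Step 4: lower bounds in the tree.** Call $j\in\{1,\dots,k\}$ *fast* if $\tau_j-\tau_{j-1}\le10/k$. These gaps sum to less than 5, so at least half of the indices are fast. We follow the internal nodes below a fast group $j$.

*Depth 1.* Fix such a node $w$ and $1\le i\le m$. For $\tau_j\le t\le\tau_{j-1}+2^{i-m}/10$, Lemma 7(i), (13) and (14) give
$$\frac{P_{w,i-1}(t)}{\ell_w}\ge\frac14-2^{m-i+1}(t-\tau_{j-1})-\delta\ge\frac1{20}-\delta>\theta.$$
Since $10/k=2^{-m}/10$, this interval has length at least $2^{i-m}/20$. During it, each edge $e$ of group $i$ is not served and receives requests at rate $2^{m-i}\ell_e$. So each such edge reaches $x_e\ge1/20$ before time 6.

*Depth 2.* The parent edge of such a node $w$ reaches $\ell_w/20$ before time 6. By Lemma 7(i) and (15),
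$$\frac{P_{w,0}(t)}{\ell_w}\ge\frac1{20}-\frac{27}{1000}-\delta>\theta\qquad\text{on }[7,27].$$
The edges of group 1 are not served in this interval, and they have rate $\ell_e/2000$. Hence $x_e(27)\ge1/100$.

*Depth 3.* By (8), such a node $z$ has $W_z\ge0.008\,\ell_z$ on $[27,2T]$. On $[T,2T]$, its parent and return edges hold at most $(\delta+\theta)\ell_z$. At each time in this interval, some leaf edge at $z$ therefore has length at least $0.007\,\ell_z/L$.

A return edge $e$ at $z$ has $T\lambda_e\le0.001\,\ell_z/L$. By Lemma 7(iv), it is not served in $[T,2T]$ whenever $n_e\le2T\lambda_e$. Hence $n_e(2T)\ge T\lambda_e$.

The nodes $z$ below fast groups carry at least half of the total scale $m$. Summing over them gives
$$g_u(2T)\ge T/10,\qquad g_v(2T)\ge T\Lambda/2. \tag{16}$$

**Step 5: node $v$ stays drained.** Let $\tau$ be the first time after $T_1$ at which $g_v\le1$, or $H$ if there is none. On $[0,H]$ we have $n_f\le1+10^8$. Since $W_v=n_f+g_v$ decreases at rate at most 10, (16) gives
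$$g_v\ge T\Lambda/3\quad\text{on }[2T,\,T\Lambda/100].$$
In particular, $\tau\ge T\Lambda/100>T_2$.

We have $\sum_z\ell_z/L=1000\,T\Lambda$. So if every leaf edge at every $z$ has $x_e\le\alpha$, then
$$w\in\{u,v\}\text{ is drained whenever }g_w>1000\,T\Lambda\,\alpha. \tag{17}$$
By (15), we may take $\alpha=\delta$ on $[T_1,T_2]$. Hence $v$ is drained on this interval.

Suppose that $v$ is drained and $P_k>\theta\ell_u$. Then $u$ is also drained, so $\dot n_f>0$, and Lemma 7(i) gives $\dot P_k<-1/4$. By (14), $P_k\le\theta\ell_u$ from time $T_1+1$ onward, for as long as $v$ remains drained. The edges into depth 1 then have $x_e\le2\theta$. Applying (11) at the three depths, we obtain by time $T_2$ that
$$P_k\le\theta\ell_u,\qquad W_w\le7\theta\ell_w\ \text{ for internal }w\ne u,\qquad x_e\le8\theta\ \text{ for all tree edges}. \tag{18}$$

These bounds persist while $v$ is drained. Conversely, $8000\,T\Lambda\theta<1$, so (17) and (18) imply that $v$ is drained whenever $g_v\ge1$. Being drained is an open condition. Therefore (18) holds on $[T_2,\tau]$, and $v$ is drained on $[T_1,\tau]$. This also completes the verification of (9).

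Finally, $W_v(T_1)\le2+(\Lambda+\lambda_f)T_1\le1501\,T\Lambda$, and $\dot W_v\le-9$ on $[T_1,\tau]$. Thus $\tau\le T_1+167\,T\Lambda<H$, and $g_v(\tau)=1$.

**Step 6: the edge $f$ refills.** By (8) and (16),
$$W_u\ge T/10-\sigma_uH=0.09\,T\qquad\text{on }[2T,\tau].$$
On $[T_2,\tau]$, it follows that $g_u=W_u-n_f-P_k>1$. By (17) and (18), $u$ is drained there too. Lemma 7(v) now gives
$$n_f(\tau)\ge\frac{\lambda_f}2\Big(\frac{T\Lambda}{100}-T_2\Big)\ge400.$$

After division by $n_f(\tau)$, conditions (a)–(c) hold strictly. This follows from (18), Lemma 7(ii), (10), and $g_v(\tau)=1$.

It remains to see that $n$ does not vanish on $[0,\tau]$. Fix a fast $j$. The workload of $u$ is positive up to $\tau_{j-1}$. The workloads followed in Step 4 cover the interval from $\tau_{j-1}$ to $2T$, and $g_v$ is positive from $2T$ to $\tau$. $\square$

## Appendix D: Proof of Theorem 2

**(i)** This is Lemma 1.

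**(ii)** Fix $\gamma\in(0,\varepsilon]$. Call $(N,Q)$ a *starting state of size $X$* if $N_f=X$, $N/X\in\mathcal S$ and $|Q|\le X$.

We claim that, for all large $X$, every typical path from such a state reaches a starting state of size at least $2X$ within $HX/\varepsilon$ slots, and has $|N|\ge\sqrt X$ until then. Otherwise there is a sequence of counterexamples with $X\to\infty$, and a subsequence has a fluid limit starting in $\mathcal S$. Proposition 2 and uniform convergence show that the claim holds at slot $\lfloor\tau X/\varepsilon\rfloor$ along this subsequence, since only $O(\sqrt X)$ qubits are stored then. This is a contradiction.

By (7) and the strong Markov property, the cycle repeats forever with probability at least
$$1-\sum_{i\ge0}e^{-a\sqrt{2^iX}}\ \ge\ \frac12$$
for large $X$. On this event, $|N(t)|\to\infty$.

Finally, arbitrarily large starting states are accessible from every state. Indeed, with positive probability, during a long initial period $f$ receives a request in every slot, no other edge receives one, and $v$ generates no qubit. Then $N_f$ grows linearly and the other request queues stay bounded. Given these arrivals, the expected number of stored qubits remains bounded, so $|Q|\le N_f$ with positive probability.

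From every state, therefore, $|N(t)|\to\infty$ with positive probability. Every state is transient.

**(iii)** Let $\gamma=10^{-22}$. Following the fluid approach of [5, 16], we show that every fluid limit with $|n(0)|\le1$ vanishes after a fixed time. By Lemma 6(i),
$$s_f\le3\varepsilon\mu^2/\gamma<\sigma_u/2.$$
Choose $\kappa>0$ so small that the rates $(1+\kappa)\lambda_e$, $e\ne f$, sum to at most $\mu-\sigma_u/2$ at each of $u$ and $v$, and to at most $\mu_w$ at every other node $w$.

Fix a time at which all fluid counters are differentiable. In each nearby slot, we compare Max-Weight with a randomized schedule that makes the same matchings on $f$.

- If $f$ is not served, each of $u$ and $v$ offers its new qubit, if it has one, to a random edge other than $f$, or to none. Such qubits are available at rate at least $\mu-s_f$ at each of the two nodes.
- Going down the tree, each other internal node first supplies the edges already selected at it. It then offers each of its remaining new qubits to a random child edge, or to none.

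A node of depth 1 or 2 has at most one previously selected edge, a node $z$ has at most three, and a leaf needs at most $L$ qubits. So new qubits always suffice. The probabilities can be chosen from the root downward so that each edge $e\ne f$ is offered service at rate exactly $(1+\kappa)\lambda_e$. After the edges with $n_e=0$ are dropped, the schedule is feasible.

Max-Weight achieves at least the expected weight of this schedule. The terms for $f$ cancel, and in the limit
$$\sum_{e\ne f}n_es_e\ge(1+\kappa)\sum_{e\ne f}n_e\lambda_e.$$
It follows that the Euclidean norm of $(n_e)_{e\ne f}$ decreases at rate at least $\kappa\min_e\lambda_e$ while it is positive. It reaches zero within a fixed time and stays there.

After that time, $r_v=\Lambda$. If $n_f>0$, Lemma 6(ii) gives
$$10\le2s_f\Big(1+\frac{\gamma}{\varepsilon\mu}\Big)\le2s_f\,(1+10^{34}).$$
Hence $s_f>10^{-34}$, whereas $\lambda_f=10^{-39}$. So $n_f$ also vanishes by a fixed time $H'$.

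Now start from any state with $|N|+|Q|=X$. By compactness, the total number of items at slot $\lfloor H'X/\varepsilon\rfloor$ is $o(X)$, uniformly over typical paths. On every path it is $O(X)$. By (7), its expectation is at most $X/2$ for all large $X$. The criterion stated at the start of Appendix B, with $\Phi=|N|+|Q|$, shows that the chain is stable. $\square$
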